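# Universal Fusion: Exact Products of Log-Concave Sub-posteriors from Draws Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for sampling a product of $C$ sub-posteriors on $\mathbb R^d$ fall into two groups. Those which use only sub-posterior draws are approximate outside special cases. The exact *Fusion* methods need density evaluations, derivatives and model-specific bounds. We show that for log-concave sub-posteriors none of this extra information is needed. A single algorithm, given only independent draws, halts almost surely and returns exact independent draws from any non-zero product of log-concave densities.

We then determine how many draws per sub-posterior are needed for $m$ outputs, with $d$ and $C$ fixed. Let $\beta=1/C+(1-1/C)\max\{d,2\}/2$. For every $\epsilon>0$, $m^{\beta+\epsilon}$ draws suffice with probability tending to one if the log-densities grow at most polynomially. If the log-densities are strongly concave on some common ball, every algorithm which is exact on the whole log-concave class needs at least of order $m^\beta$ draws, and has infinite expected cost. When the sub-posteriors are known to be Gaussian, with unknown means and covariances, a divide-and-conquer algorithm is exact at finite expected cost.

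## 1 Introduction

We study exact simulation from the $d$-dimensional *fusion density*

$$f(x)=\frac1Z\prod_{c=1}^C f_c(x),\qquad Z=\int\prod_{c=1}^C f_c(x)\,dx>0, \tag{1}$$

where $f_1,\dots,f_C$ are probability densities, called *sub-posteriors*, and $C\ge2$. We can obtain independent draws from each $f_c$. We cannot evaluate it, and we know nothing of its location, scale or smoothness.

This is the information available to most embarrassingly parallel methods. *Consensus Monte Carlo (CMC)* [19] averages the draws, and is exact for Gaussian sub-posteriors with known covariances. Neiswanger et al. [15] multiply kernel density estimates. The *Weierstrass sampler* [21] retains tuples of draws which lie close together. *Product Monte Carlo* [1] estimates expectations under (1) by regression. For general sub-posteriors, each of these has a bias at any finite sample size.

The *Fusion* approach [4, 5] removes such bias by reweighting coalescing diffusions. Chan et al. [2] made it practical for large $C$ by preconditioning and by arranging the sub-posteriors in a tree. The weights involve the gradient and Hessian of every $\log f_c$, together with local bounds which must be derived for each model. For settings where evaluation is impossible, [2, Appendix H.2] substitutes unbiased estimates, but these too must be supplied and bounded. Pagani et al. [17] dispense with the bounds by accepting a discretisation error. It is natural to ask whether exactness requires anything beyond the draws.

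We answer this question for log-concave sub-posteriors, and make three contributions.

**(i)** Draws alone suffice. One algorithm is exact for all log-concave sub-posteriors with $Z>0$, including those which are non-smooth or have unknown constraints (Theorem 2.2).

**(ii)** The number of draws needed for $m$ outputs has exponent

$$\beta=\frac1C+\Big(1-\frac1C\Big)\frac{\max\{d,2\}}2. \tag{2}$$

An algorithm which we call *Collision Fusion* comes within any $\epsilon>0$ of this exponent when the log-densities grow at most polynomially (Theorem 3.1). No algorithm which is exact on the whole class has a smaller exponent, or finite expected cost, at sub-posteriors which are strongly log-concave on a common ball (Theorem 4.1).

**(iii)** For sub-posteriors known to be Gaussian, CMC can be made exact without knowing its weights, at finite expected cost (Theorem 5.1).

Cost always means the number of draws. The rates in (ii) are asymptotic in $m$, with $d$ and $C$ fixed. The construction in (i), which Collision Fusion calls with vanishing probability, is not claimed to be computationally efficient.

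The closest earlier work concerns *Bernoulli factories*. Keane and O'Brien [8] characterised the functions of an unknown success probability which can be simulated from coin tosses. See [11, 14] for constructions, [13, 16] for several parameters, and [7] for non-negative unbiased estimators. Our Theorem 2.1 carries the residual recursion of [8] over to infinite-dimensional families and continuous outputs. The preprint [6] treats powers of an unknown discrete distribution, and shows that a universal exact sampler must wait for a repeated label. Continuous draws never coincide, and (2) expresses how nearly they must do so. To our knowledge, no exact method using only draws was previously available for the log-concave class.

Section 2 establishes existence, Section 3 develops Collision Fusion, and Section 4 gives the lower bounds. Section 5 contains examples, including the Gaussian algorithm, and Section 6 discusses open directions. Proofs are collected in the appendices.

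## 2 Fusion without evaluations

Let $\mathcal L$ be the set of tuples $\mathbf f=(f_1,\dots,f_C)$ of log-concave densities on $\mathbb R^d$ with $Z>0$. We write $f$ and $g$ for the fusion densities of $\mathbf f$ and $\mathbf g$, and $g[E]=\int_Eg$ for any density $g$.

**Definition 2.1.** An *algorithm* reads, at each step, one fresh draw from every sub-posterior. It may use auxiliary randomness. At a stopping time $N$ it returns $Y_1,\dots,Y_m$. It is *exact on* a class if, for every $\mathbf f$ in the class, $N<\infty$ almost surely and $(Y_1,\dots,Y_m)\sim f^{\otimes m}$.

**Remark 2.1.** Some restriction on the class is unavoidable. The output law of an algorithm which always halts is continuous in the input laws, in total variation. If every $f_c$ is given the same spike, of small mass and much smaller width, the inputs barely change but $f$ concentrates on the spike. So no algorithm is exact for all smooth densities.

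### 2.1 A general simulation theorem

It is convenient to work more abstractly. Let $\mathcal P$ be a family of laws with densities on $\mathbb R^D$. Give it the Kolmogorov distance, which is the supremum distance between distribution functions. Each $P\in\mathcal P$ has a target density $\pi_P$ on $\mathbb R^k$.

**Condition 2.1 (continuity).** Convergence in $\mathcal P$ implies convergence in total variation. For each $P$ and almost every $y$, the map $P'\mapsto\pi_{P'}(y)$ is continuous at $P$.

**Condition 2.2 (minorant).** There are a constant $a>0$ and a measurable $[0,1]$-valued function of $y$ and a fixed number of draws, with expectation $b_P(y)$, such that the following holds. For each $P$ and almost every $y$, we have $a\,b_P(y)\le\pi_P(y)$, and $b_P(y)>0$ if $\pi_P(y)>0$.

These play the roles of continuity and polynomial boundedness in [8]. Neither requires compactness or an envelope for $\pi_P$.

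**Theorem 2.1.** *Under Conditions 2.1 and 2.2, there is an algorithm which, for every $P\in\mathcal P$, reads almost surely finitely many independent draws from $P$ and returns an exact draw from $\pi_P$.*

*Proof.* See Appendix A. ∎

The algorithm samples from a lower confidence band for $\pi_P$. The band occasionally fails, and would then put mass where $\pi_P$ is arbitrarily small. Capping it by a multiple of the estimated minorant makes this error at most a fixed fraction of $\pi_P$. What is left of $\pi_P$ satisfies the same two conditions, so the step can be repeated.

### 2.2 Log-concave sub-posteriors

For a density $g$ with independent draws $X_1,\dots,X_{2d}$, put

$$v(g)=\mathbb E\min\{1,|\det(X_1-X_2,\dots,X_{2d-1}-X_{2d})|\}.$$

Log-concavity turns observable probabilities into bounds on the density.

**Proposition 2.1.** *Let $g$ be a log-concave density on $\mathbb R^d$.*

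*(a) Suppose each of the $2^d$ open orthants with vertex $y$ contains a set $E_\sigma$ of volume at most one. Then $g(y)\ge\min_\sigma g[E_\sigma]$.*

*(b) $0<v(g)\le A_0/\|g\|_\infty$, where $A_0$ depends only on $d$.*

*Proof.* See Appendix B. ∎

Part (a) gives a minorant for the product in (1), and part (b) gives one for $1/Z$.

**Theorem 2.2.** *For every $d\ge1$, $C\ge2$ and $m\ge1$, the targets $f^{\otimes m}$, $\mathbf f\in\mathcal L$, satisfy Conditions 2.1 and 2.2. Hence there is an algorithm which is exact on $\mathcal L$.*

*Proof.* See Appendix B. ∎

## 3 A collision approach to Fusion

Theorem 2.2 says nothing about cost. We now build a proposal with a fixed budget, which either returns $m$ points or fails. Its output density will be at most $(1+o(1))g^{\otimes m}$, uniformly over $\mathbf g\in\mathcal L$. Theorem 2.1 then supplies the missing mass.

Fix $\epsilon_0\in(0,1)$ and set

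$$\omega=\lceil m^{\epsilon_0}\rceil,\qquad \lambda=m\omega,\qquad h=\omega^{-(4C+d)}m^{-1/\min\{d,2\}},$$

$$n=L\lambda^{1/C}h^{-d(1-1/C)},\qquad n_1=2m\omega^{2C},\qquad n_2=n_1\omega^{d+2}. \tag{3}$$

The even integer $L$, and an integer $J$ used below, are chosen in Appendix C. They depend only on $(d,C,\epsilon_0)$.

### 3.1 Simulating the proposal

Let $K(u)=h^{-d}\prod_{i=1}^d(1-|u_i|/h)_+$. To *round* a point $x$, we move it to $z\in h\mathbb Z^d$ with probability $h^dK(z-x)$. The rounding error has independent, centred coordinates in $[-h,h]$.

Rounding a Poisson number of draws from each sub-posterior gives $C$ independent Poisson counts at each site. We need to turn them into one Poisson count whose mean is proportional to the product of their means. Let $\kappa=L^{-C}$ and let $(k)_j$ denote the falling factorial. For $k\in\mathbb N_0^C$ and $0\le j\le\min_ck_c$, define

$$q_k=\sum_{i\ge0}\frac{(-\kappa)^i}{i!}\prod_c(k_c)_i,\qquad \varrho(j\mid k)=\frac{\kappa^j}{j!}\,q_{k-j\mathbf 1}\prod_c(k_c)_j.$$

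**Proposition 3.1.** *If $\max_ck_c\le L$, then $\varrho(\cdot\mid k)$ is a probability distribution. Suppose the $k_c$ are independent Poisson variables with means $a_c\le\bar a\le1$, and put $b=\kappa\prod_ca_c$. Then for $j\le L/2$,*

$$\mathbb E\big[\varrho(j\mid k);\ \max_ck_c\le L\big]\le\big(1+e^{C+1}\bar a^{L/2}\big)\,e^{-b}\frac{b^j}{j!}.$$

*Proof.* See Appendix C. ∎

### 3.2 Checking the proposal

Where the log-densities have moderate slope, concavity ensures that rounding inflates the product only to second order in $h$. No bound on second derivatives is needed. Two checks protect against the remaining cases.

The *spread check* guards against a very concentrated sub-posterior. For each $c$, toss $Jm\omega$ independent coins of probability $v(f_c)$, using $2d$ fresh draws for each. Require at least $Jm$ successes.

The *neighbourhood check* guards against steep edges. Partition $\mathbb R^d$ into the grid cubes of side $1/\omega$, called *blocks*. Let $\mathcal N(B)$ be the $5^d$ blocks forming the cube of side $5/\omega$ centred on $B$. For each $c$, call the $m$ proposed points and $n_1$ fresh draws from $f_c$ the *probes*. Take $n_2$ further draws from $f_c$, and require that:

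- every probe lies in $Q=[-\omega,\omega)^d$;
- every block $B$ contains at least $(C+2)T_B$ of the further draws, where $T_B$ is the number of probes in the blocks of $\mathcal N(B)$.

### 3.3 Methodology

**Algorithm 1 (Collision Fusion).**

1. For each $c$, simulate $N_c\sim\mathrm{Poi}(n)$, and fail if $N_c>2n$. Round $N_c$ draws from $f_c$, and let $k_c(z)$ be the number at site $z$. Fail if any count exceeds $L$.
2. At each site simulate $j(z)\sim\varrho(\cdot\mid k(z))$. Fail if some $j(z)>L/2$, or if $\sum_zj(z)<m$.
3. From the list containing each $z$ exactly $j(z)$ times, choose $m$ entries uniformly without replacement, in random order. Add independent noise of density $K$ to each, giving $Y_1,\dots,Y_m$.
4. Fail unless both checks pass.
5. If nothing has failed, return $Y_1,\dots,Y_m$ with probability $\theta=(1+2/\omega)^{-1}$.
6. In every other case, including all failures, apply Theorem 2.1 with fresh draws to the density proportional to $f^{\otimes m}-\theta\mu_{\mathbf f}$.

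Here $\mu_{\mathbf f}$ is the sub-probability density of $(Y_1,\dots,Y_m)$ on the event that Steps 1–4 succeed. The next condition affects the cost of the algorithm, but not its exactness.

**Condition 3.1 (polynomial growth).** For some $A<\infty$, which need not be known, $f_c(x)\ge\exp\{-A(1+|x|)^A\}$ for all $x$ and $c$.

**Proposition 3.2.** *(a) For $m\ge m_0(d,C,\epsilon_0)$ and every $\mathbf g\in\mathcal L$, we have $\mu_{\mathbf g}\le(1+1/\omega)\,g^{\otimes m}$ almost everywhere.*

*(b) If $\mathbf f\in\mathcal L$ satisfies Condition 3.1, then $\int\mu_{\mathbf f}\to1$ as $m\to\infty$.*

*Proof.* See Appendix C. ∎

**Theorem 3.1.** *Fix $d$, $C$ and $\epsilon>0$. There are algorithms, one for each $m$, which are exact on $\mathcal L$ and satisfy*

$$\mathbb P_{\mathbf f}(N\le m^{\beta+\epsilon})\to1\qquad(m\to\infty)$$

*for every $\mathbf f\in\mathcal L$ obeying Condition 3.1.*

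*Proof.* See Appendix C. ∎

## 4 Lower bounds on the number of draws

The lower bounds hold at each individual tuple with some curvature, and not only in the worst case.

**Condition 4.1 (curvature).** There is an open ball on which every $\log f_c$ is finite and strongly concave.

Fix a closed cube $B_0$ inside this ball. For a given algorithm and $h>0$, let $M$ be the number of outputs in $B_0$. Let $T$ be the number of draws read which lie within $\ell_\infty$-distance $2h$ of at least one such output.

**Proposition 4.1.** *Let $\mathbf f\in\mathcal L$ satisfy Condition 4.1. There are positive constants $c_0,A_1,h_0$, depending only on $\mathbf f$ and $B_0$, such that for all $m$ and $h\le h_0$, every algorithm exact on $\mathcal L$ satisfies*

$$\mathbb E_{\mathbf f}\exp\Big\{c_0h^2\big[C(1-A_1mh^d)M-T\big]\Big\}\le1. \tag{4}$$

*Proof.* See Appendix D. ∎

The idea is to lower every sub-posterior slightly around the outputs. This lowers the log-density of the target $C$ times as much as that of any one input. An exact algorithm must therefore have seen about $C$ draws near each output.

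**Theorem 4.1.** *Let $\mathbf f\in\mathcal L$ satisfy Condition 4.1, and consider any algorithms, one for each $m$, which are exact on $\mathcal L$.*

*(a) $\mathbb E_{\mathbf f}N=\infty$ for every $m\ge1$.*

*(b) If $n_m=o(m^\beta)$, then $\mathbb P_{\mathbf f}(N\le n_m)\to0$.*

*Proof.* See Appendix D. ∎

Under Conditions 3.1 and 4.1, the optimal exponent is therefore $\beta$. Nearly linear cost is possible exactly when $d\le2$. The exponent never exceeds $\max\{1,d/2\}$, however large $C$ is, although the constants depend on $C$ and on the overlap of the sub-posteriors.

## 5 Examples

### 5.1 Logistic and negative binomial regression

Consider the logistic and negative binomial regression models of [2, Section 5]. Their log-likelihoods are concave with bounded gradients, and their priors are Gaussian. Conditions 3.1 and 4.1 hold for every dataset and every split. Hence both can be fused exactly from draws alone, with exponent (2), and without the bounds derived for them in [2]. The robust regression model of [2] need not be log-concave, and is not covered.

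### 5.2 Gaussian sub-posteriors

Theorem 4.1 applies at Gaussian sub-posteriors too, because a universal algorithm must allow for small departures from normality. If normality is known, the expected cost becomes finite.

Let $f_c=\mathcal N_d(a_c,\Sigma_c)$, with all parameters unknown and each $\Sigma_c$ positive definite. Place the $C=2^\ell$ sub-posteriors at the leaves of a balanced binary tree, as in [2]. Let $\mathcal N_d(a_v,\Sigma_v)$ be the fusion density of the leaves below vertex $v$. We measure *conflict* by

$$\Delta^2=\max_{u,w\text{ siblings}}(a_u-a_w)^\top(\Sigma_u+\Sigma_w)^{-1}(a_u-a_w).$$

A *frame of weight* $\tau$ at $v$ is a matrix with independent columns. The first has law $\mathcal N_d(\tau a_v,\Sigma_v)$ and the others have law $\mathcal N_d(0,\Sigma_v)$. An orthogonal transformation converts $n$ independent draws into an $n$-column frame of weight $\sqrt n$, and back again. Replacing the first two columns by $X_1\cos\vartheta+X_2\sin\vartheta$ lowers the weight to any chosen value, at the cost of one column.

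**Algorithm 2 (exact consensus).** Start with $n=m+1+\ell(d+1)$.

1. Form a frame at every leaf from $n$ fresh draws.
2. Working upwards, merge siblings $u,w$ as follows.
   - Spend one column of each frame to bring both weights to their minimum $\tau$.
   - Set $D=X_u-X_w$, and let $\Pi$ be the orthogonal projection onto $\ker D$.
   - Let the columns of $O$ be an orthonormal basis of $\ker D$, depending only on $D$ and beginning with $\Pi e_1/|\Pi e_1|$.
   - Give the parent the matrix $X_uO$ and the weight $\tau|\Pi e_1|$.
3. If the root has weight at least $\sqrt m$, lower it to $\sqrt m$, keep the first $m$ columns, and convert them to $m$ draws. Otherwise double $n$ and restart.

Since $X_uO=X_wO$, every weighted average of the two gives the same matrix. In particular, the result equals the CMC average with the true, unknown weights. The use of data-dependent linear combinations to obtain an exact law is in the spirit of Stein's two-stage procedure [20].

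**Theorem 5.1.** *(a) Algorithm 2 is exact on Gaussian tuples. For an absolute constant $A$,*

$$\mathbb EN\le A\{m+\ell\,(d+\ell+m\Delta^2)\},\qquad \ell=\log_2C.$$

*(b) Let $C=2$. At $f_1=\mathcal N_d(a,I)$ and $f_2=\mathcal N_d(-a,I)$, every algorithm exact on Gaussian pairs has $\mathbb EN\ge m\max\{1,\Delta^2/2\}$.*

*Proof.* See Appendix E. ∎

The bound in (a) involves no condition number. For $C=2$ and $m(1+\Delta^2)\ge d$, part (b) shows that it cannot be improved in general by more than a constant factor.

## 6 Conclusion

For log-concave sub-posteriors, exact Fusion needs neither evaluations nor bounds. Under mild growth and curvature conditions, its cost in draws has the exponent (2). Draws alone cannot give finite expected cost on the whole class, and when $d\ge3$ they cannot give nearly linear cost. Any method which achieves either must use further information, as the Fusion methods of [2, 4, 5] do.

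Several questions remain. We have not determined the exponent for sub-posteriors with hard constraints, which Theorem 2.2 covers but Condition 3.1 excludes. We have not removed the factor $m^\epsilon$ in Theorem 3.1, or found an efficient implementation of Step 6 of Algorithm 1. It would also be useful to replace independent draws by Markov chain output.

## Appendix A. Proof of Theorem 2.1

We first construct a random probability density $\hat q$, using almost surely finitely many draws. Its mean $q_P=\mathbb E_P\hat q$ will have two properties for each $P$ and almost every $y$:

$$q_P(y)\le2\pi_P(y),\qquad P'\mapsto q_{P'}(y)\text{ is continuous at }P. \tag{5}$$

**Construction.** The laws in $\mathcal P$ have densities, so $\mathcal P$ has a countable dense subset $\mathcal D$. Split the draws into two independent streams.

Let $\mathcal K_n$ be the open set of $P'\in\mathcal P$ at distance less than $n^{-1/4}$ from the empirical law of the first $n$ draws of the first stream. Kiefer's inequality [9] states that the empirical distribution function on $\mathbb R^D$ has supremum error at least $t$ with probability at most $A_De^{-nt^2}$. So for every $P$,

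$$\mathbb P_P(P\notin\mathcal K_n)\le\delta_n:=A_De^{-\sqrt n}.$$

Let $L_n(y)=\inf\{\pi_{P'}(y):P'\in\mathcal D\cap\mathcal K_n\}$, with value zero if this set is empty. From the second stream, let $B_n(y)\le n$ be the sum of the first $n$ independent copies of the statistic in Condition 2.2. Choose $n_0$ with $\sum_{n\ge n_0}n\delta_n\le a/2$, and set

$$r_n=\min\{L_n,B_n\},\qquad\tau=\inf\Big\{n\ge n_0:\int r_n\ge\frac34\Big\},\qquad\hat q=\frac{r_\tau}{\int r_\tau}.$$

Call $y$ *regular* for $P$ if the pointwise statements of Conditions 2.1 and 2.2 hold there. Almost every $y$ is regular.

**Halting.** By the Borel–Cantelli lemma, almost surely $P\in\mathcal K_n$ for all large $n$. The diameter of $\mathcal K_n$ tends to zero, so $L_n(y)\to\pi_P(y)$ at regular points. If also $\pi_P(y)>0$, then $B_n(y)\to\infty$ almost surely. Fubini's theorem and Fatou's lemma give $\liminf\int r_n\ge1$ almost surely. Hence $\tau<\infty$.

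**Domination.** At a regular point, $P\in\mathcal K_n$ implies $L_n(y)\le\pi_P(y)$. Therefore

$$r_\tau(y)\le\pi_P(y)+\sum_{n\ge n_0}\mathbf 1\{P\notin\mathcal K_n\}B_n(y).$$

The streams are independent, so the sum has mean at most $b_P(y)\sum_{n\ge n_0}n\delta_n\le\pi_P(y)/2$. Since $\hat q\le\frac43r_\tau$, the first part of (5) follows.

**Continuity.** Let $y$ be regular for $P$. Choose an open neighbourhood $U$ of $P$ on which $\pi_{P'}(y)\le\pi_P(y)+1$. If $P'\in U\cap\mathcal K_n$, this open set meets $\mathcal D$, so $L_n(y)\le\pi_P(y)+1$. Thus for $P'\in U$,

$$\mathbb E_{P'}[\hat q(y);\tau>n]\le\frac43\Big\{(\pi_P(y)+1)\,\mathbb P_{P'}(\tau>n)+\sum_{i>n}i\delta_i\Big\}.$$

Both $\mathbb P_{P'}(\tau>n)$ and $\mathbb E_{P'}[\hat q(y);\tau\le n]$ are means of bounded functions of finitely many draws. They are therefore continuous in $P'$. Letting $P'\to P$ and then $n\to\infty$ proves the second part of (5).

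**Recursion.** Put $\pi'_P=\frac43(\pi_P-\frac14q_P)_+$. By (5), this is a probability density, and almost everywhere

$$\pi_P=\tfrac14q_P+\tfrac34\pi'_P,\qquad\tfrac23\pi_P\le\pi'_P\le\tfrac43\pi_P.$$

So $\pi'$ satisfies both conditions, with $2a/3$ in place of $a$. Repeating the construction gives procedures $\hat q^{(0)},\hat q^{(1)},\dots$, none of which depends on the unknown $P$. Their means satisfy

$$\pi_P=\sum_{i\ge0}\tfrac14\big(\tfrac34\big)^iq^{(i)}_P,$$

because the remainder after $i$ terms has mass $(3/4)^i$. The algorithm chooses $i$ with probability $\frac14(\frac34)^i$, computes $\hat q^{(i)}$, and returns a draw from it. ∎

## Appendix B. Proof of Proposition 2.1 and Theorem 2.2

We use two published facts about log-concave densities on $\mathbb R^d$.

- If $g$ has covariance $\Sigma$, then $\|g\|_\infty\le2^{8d}d^{d/2}(\det\Sigma)^{-1/2}$. This is [12, Theorem 5.14] after an affine change of variables.
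- If log-concave densities $g_n$ converge weakly to a log-concave density $g$, then they converge in $L^1$ and at every continuity point of $g$ [18, Theorem 2.1]; see also [3].

**Proof of Proposition 2.1.** (a) We may assume that every $g[E_\sigma]$ is positive. Each $E_\sigma$ then contains a point $x_\sigma$ with $g(x_\sigma)\ge g[E_\sigma]$. For every $u\ne0$, some open orthant at $y$ lies in $\{x:u\cdot(x-y)<0\}$. So no hyperplane strictly separates $y$ from the points $x_\sigma$, and $y$ lies in their convex hull. Log-concavity gives the claim.

(b) The determinant is almost surely non-zero, so $v(g)>0$. Its columns are independent and centred with covariance $2\Sigma$, so its second moment is $d!\det(2\Sigma)$. Apply the Cauchy–Schwarz inequality and the first fact. ∎

**Proof of Theorem 2.2.** Identify $\mathbf f$ with the law $f_1\otimes\dots\otimes f_C$ on $\mathbb R^{Cd}$. Both conditions pass from $f$ to $f^{\otimes m}$ by taking products, so let $m=1$.

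Suppose $\mathbf g\to\mathbf f$ in $\mathcal L$. By the second fact, $g_c\to f_c$ in $L^1$, and pointwise off the boundary of the support of $f_c$. That boundary is a null set. Also $v(g_c)\to v(f_c)>0$, so $\|g_c\|_\infty$ stays bounded by Proposition 2.1(b). Hence the normalising constants converge, and Condition 2.1 holds.

Let $E_\sigma(y)$ be the $2^d$ open, axis-parallel unit cubes with vertex $y$, and put

$$b_{\mathbf f}(y)=\prod_{c=1}^C\prod_\sigma f_c[E_\sigma(y)]\ \prod_{c=2}^Cv(f_c).$$

Using separate draws for each factor, this is the mean of a $[0,1]$-valued statistic. It is positive in the interior of the support of $f$. Since $Z\le\prod_{c\ge2}\|f_c\|_\infty$, Proposition 2.1 gives $b_{\mathbf f}\le A_0^{C-1}f$. This is Condition 2.2. ∎

## Appendix C. Proof of Propositions 3.1 and 3.2, and Theorem 3.1

### C.1 Proof of Proposition 3.1

In multi-index notation,

$$\sum_kq_k\frac{u^k}{k!}=\exp\Big\{\sum_cu_c-\kappa\prod_cu_c\Big\},\qquad\sum_k\frac{|q_k|}{k!}\le e^{C+\kappa}. \tag{6}$$

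If $\max_ck_c\le L$, the alternating terms defining $q_k$ are non-increasing in absolute value, so $q_k\ge0$. Multiply the identity in (6) by $\exp\{\kappa\prod_cu_c\}$ and compare coefficients. This gives $\sum_j\varrho(j\mid k)=1$.

Substituting $l=k-j\mathbf 1$, the expectation in the statement equals

$$\frac{b^j}{j!}\,e^{-\sum_ca_c}\sum_{l:\ \max_cl_c\le L-j}q_l\frac{a^l}{l!}.$$

The unrestricted sum is $\exp\{\sum_ca_c-b\}$, which is at least one. Every omitted term has some $l_c>L/2$. By (6), the omitted terms total at most $e^{C+1}\bar a^{L/2}$ in absolute value. ∎

### C.2 Proof of Proposition 3.2(a)

Fix $\mathbf g\in\mathcal L$, and write $F=\prod_cg_c$, $Z=\int F$ and $H=\max_c\|g_c\|_\infty$. All constants, and all requirements that $m$ be large, depend only on $(d,C,\epsilon_0)$. From the definition of $h$,

$$mh^2\le\omega^{-8C-2d},\qquad mh^d\le\omega^{-4C-d}. \tag{7}$$

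**Step 1: the checks.** For $x$ in a block $B$, let $p_c(x)=\min_{B'\in\mathcal N(B)}g_c[B']$. Write $2B$ and $3B$ for the concentric cubes of twice and three times the side. Applying Proposition 2.1(a) to the interiors of the corner blocks of $\mathcal N(B)$ gives

$$g_c\ge p_c(x)\quad\text{on }3B. \tag{8}$$

Define $\gamma_c(x)=\mathbf 1_Q(x)\min\{1,n_2p_c(x)\}^{C+2}$.

Condition on the probes for sub-posterior $c$. To each probe $x$ with $n_2p_c(x)<1$, assign a block attaining $p_c(x)$. If the check passes, each such probe can be given $C+2$ of the further draws in its block, with no draw used twice. A union bound over these allocations bounds the probability of passing by the product of $\gamma_c$ over all probes.

Now average over the $n_1$ random probes. Given the proposal $y=(y_1,\dots,y_m)$, the neighbourhood check passes with probability at most

$$\prod_c\Big\{\Big(\int\gamma_cg_c\Big)^{n_1}\prod_{j=1}^m\gamma_c(y_j)\Big\}. \tag{9}$$

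Independently, by Proposition 2.1(b), the spread check passes with probability at most

$$\binom{Jm\omega}{Jm}\Big(\frac{A_0}H\Big)^{Jm}\le\Big(\frac{eA_0\omega}H\Big)^{Jm}.$$

**Step 2: the case $H>\omega^2$.** The added noise makes the proposal density at most $h^{-dm}$. By (8), $\gamma_c\le n_2g_c$. Also $Z\le H^{C-1}$ and $\omega/H<H^{-1/2}$. Therefore

$$\mu_{\mathbf g}\le\big\{h^{-d}n_2^C(eA_0)^JH^{C-1-J/2}\big\}^m\,g^{\otimes m}.$$

Here $h^{-d}n_2^C$ is polynomially bounded in $m$, and $H>m^{2\epsilon_0}$. Choose $J$ so that the expression in braces is at most one for large $m$. From now on, assume $H\le\omega^2$.

**Step 3: the law of the proposal.** Without the cap on $N_c$, the counts $k_c(z)$ are independent Poisson variables with means $a_c(z)=nh^d(g_c*K)(z)$. By (7), for large $m$,

$$a_c(z)\le L(\lambda h^d)^{1/C}\omega^2\le1/\omega,\qquad\sum_za_c(z)=n.$$

Apply Proposition 3.1 at each site, with $\bar a=\max_ca_c(z)$. The relative errors sum to at most $e^{C+1}Cn\,\omega^{1-L/2}$. Choose $L$ so that this is $O(\omega^{-2})$.

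On the event of no failure, the law of $(j(z))_z$ is then at most $1+O(\omega^{-2})$ times that of independent Poisson variables with means $\lambda h^d\prod_c(g_c*K)(z)$. Imposing the cap only lowers it. Put

$$\bar F(y)=\sum_zh^dK(y-z)\prod_c(g_c*K)(z),\qquad\bar Z=\int\bar F.$$

For the Poisson counts, the proposal would have sub-density

$$\prod_j\bar F(y_j)\int_0^\lambda\frac{t^{m-1}e^{-t\bar Z}}{(m-1)!}\,dt\ \le\ e^{\lambda(Z-\bar Z)_+}\prod_j\frac{\bar F(y_j)}Z. \tag{10}$$

**Step 4: the bad region.** Choose a constant $R$ with $m^R\ge\omega^{2C}n_2^{C+2}$ for large $m$. Let $\mathcal B_c$ consist of the points outside $Q$ and those with $p_c<m^{-R}$. Put $\mathcal B=\bigcup_c\mathcal B_c$.

By (8), we have $\gamma_c\le\omega^{-2C}m^{-RC}g_c$ on $\mathcal B_c$, and $\gamma_c\le1\le m^Rg_c$ off it. Since $\bar F\le\omega^{2C}$,

$$\bar F\prod_c\gamma_c\le F\quad\text{on }\mathcal B. \tag{11}$$

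Also $\gamma_c\le1/2$ on $\mathcal B_c$, and $F\le\omega^{2C-2}g_c$ everywhere. By the choice of $n_1$,

$$\prod_c\Big(\int\gamma_cg_c\Big)^{n_1}\le\exp\Big\{-\frac{n_1}2\sum_cg_c[\mathcal B_c]\Big\}\le\exp\Big\{-\lambda\int_{\mathcal B}F\Big\}. \tag{12}$$

**Step 5: the good region.** The complement of $\mathcal B$ is a union of at most $(2\omega^2)^d$ blocks. Let $B$ be one of them. By (8), the concave function $\phi_c=\log g_c$ has oscillation at most $\log(\omega^2m^R)$ on $3B$. For large $m$, it is therefore $\omega^2$-Lipschitz on $2B$.

For $y\in B$, write

$$\bar F(y)=\mathbb E\exp\sum_c\phi_c(y+\xi+U_c),$$

where $\xi$ is the rounding error at $y$, the $U_c$ have density $K$, and all are independent. Bound each $\phi_c$ above by a supporting plane at $y$. Hoeffding's lemma then gives

$$\bar F(y)\le F(y)\exp\{C^2h^2\omega^4\}. \tag{13}$$

For a lower bound, put $t=2dh$. Any centred $\zeta\in[-2h,2h]^d$ is the average of the vectors $d\zeta_ie_i$. Each of these is a convex combination of $\pm te_i$, with expected weights $1/2$. Concavity gives $\mathbb E\phi_c(y+\zeta)\ge\phi_c(y)-D_c(y)$, where

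$$D_c(y)=\frac1{2d}\sum_{i=1}^d\{2\phi_c(y)-\phi_c(y+te_i)-\phi_c(y-te_i)\}\ge0.$$

By Jensen's inequality, $\bar F\ge F\exp\{-\sum_cD_c\}$. Hence $F-\bar F\le\omega^{2C}\sum_cD_c$ on $B$.

Integrate the $i$th second difference along direction $e_i$. This leaves two end terms, each at most $\omega^2t^2$ in absolute value. So $\int_BD_c\le\omega^{3-d}t^2$. Summing over the blocks and using (7),

$$\lambda(Z-\bar Z)_+\le\lambda\int_{\mathcal B}F+O(\omega^{4-6C-d}). \tag{14}$$

**Step 6: conclusion.** Multiply (9) by (10), and include the factor $1+O(\omega^{-2})$ from Step 3. By (11), (13) and (7),

$$\prod_j\Big\{\bar F(y_j)\prod_c\gamma_c(y_j)\Big\}\le(1+O(\omega^{-2}))\prod_jF(y_j).$$

By (12) and (14), the product of $e^{\lambda(Z-\bar Z)_+}$ and $\prod_c(\int\gamma_cg_c)^{n_1}$ is at most $1+O(\omega^{-2})$. Thus $\mu_{\mathbf g}\le(1+O(\omega^{-2}))g^{\otimes m}$, which proves (a). ∎

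### C.3 Proof of Proposition 3.2(b)

Constants may now depend on $\mathbf f$. For large $m$ we have $\|f_c\|_\infty\le\omega^2$, so Step 3 above applies.

Some count exceeds $L/2$ with probability at most $\sum_{c,z}a_c(z)^{L/2}=o(1)$, and $j(z)\le\min_ck_c(z)$. Some $N_c$ exceeds $2n$ with probability $o(1)$. The domination in Step 3 therefore shows that the counts $j(z)$ are within $o(1)$ of Poisson in total variation. Fatou's lemma gives $\liminf\bar Z\ge Z$, so $\lambda\bar Z/m\to\infty$. Up to $o(1)$ in total variation, the proposal is then $m$ independent draws from $\bar F/\bar Z$.

The spread check passes with probability tending to one, because $v(f_c)>0$ is fixed and $\omega\to\infty$.

Log-concave densities have exponential tails, and $\bar F(y)$ is at most a constant times $\sup_{|u|_\infty\le2h}f_c(y+u)$. So with probability tending to one, all probes lie in the ball of radius $\log^2m$ about the origin. This ball is contained in $Q$.

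By Condition 3.1 and concavity, $\log f_c$ has a polylogarithmic Lipschitz constant on twice this ball. On the ball, neighbouring blocks therefore have comparable $f_c$-mass, and $\bar F/\bar Z=O(f_c)$. Counting only probes in the ball, we obtain $\mathbb ET_B=O(n_1f_c[B])$.

Only $O(\omega^d\log^{2d}m)$ blocks are involved. By Markov's inequality and a union bound, with probability tending to one,

$$T_B\le\omega^{d+1}n_1f_c[B]\quad\text{for all }B.$$

On this event, each block with $T_B\ge1$ receives a binomial number of the further draws, with mean at least $\omega T_B$. By Chernoff's bound, this number is below $\omega T_B/2$ with probability at most $e^{-\omega/8}$. Since $\omega/2\ge C+2$ eventually, a union bound completes the proof. ∎

### C.4 Proof of Theorem 3.1

For $m<m_0$, use Theorem 2.2. For $m\ge m_0$, use Algorithm 1. Proposition 3.2(a) gives

$$\frac{g^{\otimes m}}{\omega+2}\le g^{\otimes m}-\theta\mu_{\mathbf g}\le g^{\otimes m}\qquad\text{for all }\mathbf g\in\mathcal L.$$

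Steps 1–4 read a bounded number of draws. Given these draws, their output has sub-density at most $h^{-dm}$. So $\mu_{\mathbf g}(y)$ and $\int\mu_{\mathbf g}$ are continuous in $\mathbf g$. By Theorem 2.2, the normalised residual satisfies Conditions 2.1 and 2.2, and Step 6 is well defined.

Step 6 is reached with probability $1-\theta\int\mu_{\mathbf g}$, which is the mass of the residual. The output density is therefore exactly $g^{\otimes m}$.

Under Condition 3.1, the probability of reaching Step 6 tends to zero by Proposition 3.2(b). If it is not reached, then

$$N\le2n+n_1+n_2+2dJm\omega=O(m^\beta\omega^s),$$

where $s$ depends only on $d$ and $C$. Choose $\epsilon_0<\min\{1,\epsilon/s\}$. ∎

## Appendix D. Proof of Proposition 4.1 and Theorem 4.1

**Proof of Proposition 4.1.** Take a smooth $\psi\ge0$ which vanishes outside $(-1,1)^d$ and satisfies $\sum_{z\in\mathbb Z^d}\psi(x-z)=1$. For $y=(y_1,\dots,y_m)$, let $I(y)$ be the set of $z$ such that $\psi(y_j/h-z)>0$ for some $y_j\in B_0$. For fixed $h$, it takes finitely many values. For each value $I$, define

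$$w_I(x)=\sum_{z\in I}\psi(x/h-z),\qquad g^I_c\propto f_c\,e^{-\eta w_I},\qquad\eta=c_0h^2.$$

We have $0\le w_I\le1$, and the Hessian of $w_I$ is $O(h^{-2})$ uniformly in $I$. For small $h$, its support is a compact subset of the ball in Condition 4.1. So $\mathbf g^I\in\mathcal L$ if $c_0$ is small enough.

Let $\Lambda_I$ be the likelihood ratio of $\mathbf g^I$ to $\mathbf f$ for the draws read up to time $N$. The algorithm halts and is exact under both tuples. Hence

$$\mathbb E_{\mathbf f}\Big[\mathbf 1\{I(Y)=I\}\,\Lambda_I\prod_j\frac{f(Y_j)}{g^I(Y_j)}\Big]=\mathbb E_{\mathbf g^I}\Big[\mathbf 1\{I(Y)=I\}\prod_j\frac{f(Y_j)}{g^I(Y_j)}\Big]=\mathbb P_{\mathbf f}(I(Y)=I). \tag{15}$$

Consider the event $I(Y)=I$. There $w_I=1$ at every output in $B_0$, and $w_I$ vanishes beyond $\ell_\infty$-distance $2h$ from those outputs. The normalising constants $\int f_ce^{-\eta w_I}$ are at most one, so $\Lambda_I\ge e^{-\eta T}$.

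Also $\int w_If\le A_1Mh^d$, with $A_1=2^d\|f\|_\infty$. By Jensen's inequality,

$$\frac f{g^I}=e^{C\eta w_I}\int fe^{-C\eta w_I}\ge\exp\{C\eta(w_I-A_1Mh^d)\}.$$

Insert both bounds in (15) and sum over $I$. This gives (4). ∎

**Proof of Theorem 4.1.** Put $p=f[B_0]>0$, so that $M$ is binomial with parameters $m$ and $p$.

(a) Suppose $\mathbb EN<\infty$. Jensen's inequality in (4) gives $\liminf_{h\to0}\mathbb ET\ge Cmp$. The draws are almost surely distinct, so $\limsup_{h\to0}T\le M$. Since $T\le CN$, the reverse Fatou lemma gives $\limsup_{h\to0}\mathbb ET\le mp$. This contradicts $C\ge2$.

(b) First let $d\ge3$. Take $h=\sqrt{u_m/m}$, where $u_m\to\infty$ so slowly that

$$mh^d\to0,\qquad u_m^{d(C-1)/2}(n_m/m^\beta)^C\to0.$$

By (4) and Markov's inequality, $C(1-A_1mh^d)M-T<mp/4$ except with probability $e^{-c_0pu_m/4}$. Also $M/m\to p$ in probability. So with probability tending to one,

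$$T-(C-1)M\ge mp/2.$$

Assign each of the $T$ draws to one output in $B_0$ within distance $2h$. An output which receives $t$ draws yields $\binom tC\ge t-(C-1)$ sets of $C$ draws with $\ell_\infty$-diameter at most $4h$. The draws read therefore contain at least $mp/2$ such sets.

The $f_c$ are bounded, so the first $n_m$ steps contain $O(n_m^Ch^{d(C-1)})$ such sets in expectation. Since $C\beta=1+d(C-1)/2$, Markov's inequality gives

$$\mathbb P_{\mathbf f}(N\le n_m)\le o(1)+O\big(u_m^{d(C-1)/2}(n_m/m^\beta)^C\big)\to0.$$

Now let $d\le2$, so that $\beta=1$. Fix one perturbation $\mathbf g=\mathbf g^I$ as above, with $g\ne f$. By Hoeffding's inequality, there are sets $E_m$ and a constant $c_1>0$ with $f^{\otimes m}[E_m]\to1$ and $g^{\otimes m}[E_m]\le e^{-c_1m}$. Since $f_c\le e^\eta g_c$,

$$\mathbb P_{\mathbf f}(N\le n_m,\ Y\in E_m)\le e^{C\eta n_m-c_1m}\to0.\qquad∎$$

## Appendix E. Proof of Theorem 5.1

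**Exactness.** Condition on all the differences $D$ computed so far. We show by induction that the current matrices are then independent frames with the stated weights.

Consider a merge at $v$, with $k$ columns and common weight $\tau$. Put

$$\tilde X=\Sigma_v(\Sigma_u^{-1}X_u+\Sigma_w^{-1}X_w).$$

This is a frame of weight $\tau$ at $v$. It is jointly Gaussian with $D$ and uncorrelated with it, so the two are independent. Since $DO=0$, we have $X_uO=\tilde XO$. Moreover, $O^\top e_1=|\Pi e_1|e_1$. Given $D$, the matrix $\tilde XO$ is therefore a frame of weight $\tau'=\tau|\Pi e_1|$, with $k-d$ columns.

Each level uses $d+1$ columns, so the root retains at least $m+1$. Success depends only on the differences. A successful attempt therefore returns $m$ independent draws from $f$.

**Cost.** Write $D_1,\dots,D_k$ for the columns of $D$. The Sherman–Morrison formula gives

$$\tau'^{-2}=\tau^{-2}(1+W),\qquad W=D_1^\top\Big(\sum_{i\ge2}D_iD_i^\top\Big)^{-1}D_1.$$

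By the representation of Hotelling's statistic, $W$ has the conditional law of $|\tau\delta+\xi|^2/V$. Here $|\delta|\le\Delta$, and $\xi\sim\mathcal N_d(0,I)$ is independent of $V\sim\chi^2_{k-d}$.

Suppose $n\ge n_*:=A'\{m+\ell(d+\ell+m\Delta^2)\}$, where $A'$ is a large absolute constant. Then $k-d\ge n/2$ at every vertex. We use the bounds

$$\mathbb P(\chi^2_d>2d+3x)\le e^{-x},\qquad\mathbb P(\chi^2_r<r/2)\le e^{-r/16},$$

which follow from [10, Lemma 1]. With probability at least $3/4$, all $C-1$ merges have $|\xi|^2\le12(d+\ell)$ and $V\ge n/4$. On this event,

$$\tau'^{-2}\le\tau^{-2}\Big(1+\frac{96(d+\ell)}n\Big)+\frac{8\Delta^2}n.$$

Iterating over the $\ell$ levels from $\tau^{-2}=1/n$ gives

$$\tau_{\rm root}^{-2}\le e\,(1+8\ell\Delta^2)/n\le1/m.$$

So every attempt with $n\ge n_*$ fails with probability at most $1/4$, while the cost doubles between attempts. Summing the geometric series proves (a).

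**Lower bound.** We may assume $\mathbb E_{\mathbf f}N<\infty$. For any Gaussian pair $\mathbf g$, Wald's identity and the data-processing inequality give

$$\mathbb E_{\mathbf f}N\sum_{c=1}^2\mathrm{KL}(f_c\|g_c)\ge m\,\mathrm{KL}(f\|g).$$

First shift both means by the same vector of length $t$. The sum on the left and $\mathrm{KL}(f\|g)$ both equal $t^2$, so $\mathbb EN\ge m$.

If $a\ne0$, instead change the precision of $f_1$ in the direction of $a$ from $1$ to $1+t$. The sum on the left is $t^2/4+O(t^3)$. The fused mean moves by $t|a|/(2+t)$, so $\mathrm{KL}(f\|g)\ge t^2|a|^2/(4+2t)$. Letting $t\downarrow0$ gives $\mathbb EN\ge m|a|^2=m\Delta^2/2$. ∎
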